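# Self-Calibrating Convergence: Large Trees From Short Sequences Under Unknown Finite Reversible Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An absolute fast-converging method recovers an evolutionary tree from sequences of polynomial length without being told bounds on the edge lengths. It is still told how to correct distances, which requires knowing what kind of process generated the data. We remove this requirement for stationary reversible Markov processes with finitely many hidden states, provided the observed letters depend on the tree at all. This class includes finite rate and profile mixtures and reversible covarion models.

We give one polynomial-time method whose only input is the alignment. On every sufficiently large binary tree with $n$ leaves and edge lengths in $[f,g]$, it succeeds with high probability from $n^{\gamma}(\log n)^{O(1)}$ independent sites. Here $\gamma=\max\{0,\,4\lambda g/\log 2-2\}$, and $\lambda$ is the slowest rate of decay in the probability that two leaves agree. The required tree size and the power of $\log n$ depend on the process, $f$ and $g$. The exponent $\gamma$ is optimal already for the two-state symmetric model with known parameters. No such method exists if either reversibility or finiteness is dropped.

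## 1 Introduction

A phylogenetic reconstruction method receives aligned sequences for $n$ taxa and tries to return the tree on which they evolved. Sequences cannot be lengthened at will, so a basic measure of a method is the number of sites it needs. Erdős et al. [6, 7] showed that polynomially many sites suffice when the edge lengths lie in a fixed interval $[f,g]$. Warnow, Moret and St. John [22] observed that most methods with this guarantee must be told $f$ or $g$. They called such methods *relative* fast-converging, and showed how to convert them into *absolute* ones, which need no such advice.

An absolute method in this sense still receives a formula, such as the log-det formula, that turns observed frequencies into additive distances. These formulas assume that the letter at a site is itself a Markov process. In many widely used models it is not. A site may belong to an unobserved rate class, have its own composition, or switch between hidden regimes, as in the covarion model [20]. The right correction then depends on a process that the user does not know, and even its number of states is unknown.

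When the letter is Markov, much more than polynomial convergence is known. Logarithmic length suffices below the Kesten–Stigum bound, for a known substitution model and for balanced trees or discretized edge lengths [4, 10, 11, 17, 18]. For an unknown reversible rate matrix on a balanced tree, $O(\log^2 n)$ sites suffice below that bound [14].

With hidden states, two different trees can generate the same data [19]. The positive results mostly concern identifiability for generic parameters [1, 16], and give no sequence length. The closest earlier result is due to Mossel and Roch [12]. They reconstruct large trees from polynomially many sites when the substitution model is known and each site has a random rate, constant over the tree, of unknown distribution. They allow continuous rate distributions, which we do not. We know of no earlier sequence-length bound for covarion models.

In this paper we give a single method, the *Self-Calibrating Witness* method (SCW), for all finite reversible hidden-state processes. It needs no genericity assumption, no balance and no discretization. On large trees with edge lengths in $[f,g]$, it needs polylogarithmic length up to and including the Kesten–Stigum bound $\lambda g=\log\sqrt2$. Above that bound it needs $n^{4\lambda g/\log 2-2}$ sites, up to a polylogarithmic factor. In the worst case over processes with a given $\lambda$, a method that knows the process and all edge lengths cannot improve this exponent.

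SCW has three phases. The first learns the distance correction from a few nearby leaves, although the process itself may be unidentifiable. The second converts the data into estimates of the covariances of a tree with a single decay rate. The third builds the tree by a witness method whose quartets consist of weighted sets of leaves.

Several ingredients come from earlier work:

- clustering sites by a statistic that concentrates on large trees [12];
- linear ancestral estimators, their tail bounds, and averaged correlations [8, 15, 17];
- growing a forest [4, 10], with fresh sites in each round [14];
- antiwitnesses [7, 22];
- the stabilization of dimension, familiar from functions of Markov chains [3];
- the Łojasiewicz inequality, which was applied to phylogenies in [5].

## 2 Basics

### 2.1 Hidden reversible processes.

Fix a finite alphabet $\mathcal A$ with at least two letters. Logarithms are natural unless marked otherwise.

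**Definition 1.** *A* process *consists of a finite set $\Omega$, a positive probability vector $\pi$ on $\Omega$, a rate matrix $Q$ with $\pi(z)Q(z,z')=\pi(z')Q(z',z)$, and functions $E_x:\Omega\to[0,1]$, for $x\in\mathcal A$, whose sum is $1$. The matrix $Q$ may be reducible.*

Trees are unrooted and binary, with labelled leaves and positive edge lengths. We write $d(a,b)$ for path length and $T|W$ for the restriction of $T$ to a set $W$ of leaves.

To generate a site, draw a state from $\pi$ at any vertex and apply $e^{tQ}$ along each edge of length $t$. A leaf $a$ in state $z$ then independently shows the letter $X_a=x$ with probability $E_x(z)$. By reversibility, the starting vertex does not matter. The data consist of $k$ independent sites.

Two distinct leaves agree with probability $C(d(a,b))$, where

$$C(t)=\sum_x (E_x,e^{tQ}E_x)_\pi=w_0+\sum_{l\ge1} w_le^{-\lambda_lt},\qquad w_l>0,\quad 0<\lambda_1<\lambda_2<\cdots. \tag{2.1}$$

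Here $(\cdot,\cdot)_\pi$ is the inner product of $L^2(\pi)$, in which $Q$ is self-adjoint. We call $C$ the *agreement function*.

**Definition 2.** *A process is* informative *if $QE_x\neq0$ for some $x$, that is, if $C$ is not constant. We then put $\lambda=\lambda_1$ and $w=w_1$.*

For an informative process, $C$ is strictly decreasing on all of $\mathbb R$, and $w\le1$. For any other process, the distribution of a site does not depend on the tree.

### 2.2 Weighted sets of leaves.

Define new edge lengths $\ell$ by multiplying every length by $\lambda$ and then adding $\frac12\log(1/w)$ to each pendant edge. Put $\Sigma_{ab}=e^{-\ell(a,b)}$. Thus $\Sigma_{aa}=1$, and $\Sigma_{ab}=we^{-\lambda d(a,b)}$ for $a\ne b$.

**Definition 3.** *A* weighting *is a nonzero, nonnegative vector $u$ indexed by the leaves. It is* in *a set $X$ if its support lies in $X$. We write*

$$\langle u,v\rangle=u^{\mathsf T}\Sigma v,\qquad \|u\|=\langle u,u\rangle^{1/2},\qquad u(y)=\sum_a u_ae^{-\ell(a,y)},$$

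*where $y$ is any point of the tree.*

The triangle inequality gives

$$\langle u,v\rangle\ge u(y)\,v(y). \tag{2.2}$$

Equality holds if $y$ *separates* $u$ from $v$, meaning that $y$ lies on every path from the support of $u$ to the support of $v$.

## 3 The Self-Calibrating Witness Method

If $k>n^{\log n}$, the method keeps only the first $\lfloor n^{\log n}\rfloor$ sites, and $k$ denotes the number kept.

The first phase searches for a simple process that explains several small sets of nearby leaves. Put $\Lambda=\lfloor\log\log k\rfloor$ and $q_j=\lceil k^{1/(|\mathcal A|j^2)}\rceil$.

**Definition 4.** *A process has* level $i$ *if the following hold.*

1. *$\Omega=\{1,\dots,m\}$ with $2\le m\le i$, and $\pi(z)\ge1/i$ for all $z$.*
2. *$Q(z,z')=S(z,z')\pi(z')$ for $z\neq z'$, where $S$ is symmetric with entries in $[0,i]$.*
3. *$-C'(0)\ge1/i$.*

*It is a* candidate *of level $i$ if, in addition, all entries of $\pi$, $S$ and $E$ are multiples of $1/q_i$.*

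**Procedure CALIBRATE** (on the first $\lceil k/2\rceil$ sites)

- Let $\hat C_{ab}$ be the fraction of sites at which $a$ and $b$ agree.
- For $s=4,\dots,\Lambda$, choose a leaf $a$ and $s-1$ other leaves $b$ so as to maximize $\min_b\hat C_{ab}$. Call this set of $s$ leaves $W_s$.
- A candidate of level $i$ *passes* if, for every such $s$, there is a tree on $W_s$ with two properties. Its edge lengths are multiples of $1/q_s$ in $[1/i,is]$. On it, the candidate gives every pattern a probability within $q_{\max(i,s)}^{-1/2}$ of the observed frequency.
- Try $i=2,\dots,\Lambda$ in order. Return the agreement function $C_*$ of the first candidate that passes.

The second phase estimates $\Sigma$. For close pairs it uses $C_*$. For distant pairs the slowest term of (2.1) dominates, and it uses an estimate that is linear in the data, so that averaging reduces the noise. The constant $w_0$ is removed by subtracting sites of equal composition. A scale $L$ decides which pairs are close. We write $\mathbf 1_x\in\mathbb R^{\mathcal A}$ for the unit vector of the letter $x$, and put

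$$k_1=\lfloor k/\log^3n\rfloor,\quad \xi=\frac{\log n}{\sqrt{k_1}},\quad \delta=\log^{-2}n,\quad \delta'=\log^{-3}n,\quad \tau^2=7\xi/\delta.$$

**Procedure LINEARIZE($L$)** (on the remaining sites)

- The *composition* of a site $X$ is $\frac1n\sum_a\mathbf 1_{X_a}$. Pair the first site with the next site whose composition is within $1/\log n$ of it in the maximum norm. Discard the sites in between, and repeat on the later sites. Form $\lfloor\log_2n\rfloor$ consecutive batches of $k_1$ pairs.
- For each batch, let $H_{ab}$ be the average over its pairs $(X,X')$ of $\frac12(\mathbf 1_{X_a}-\mathbf 1_{X'_a})\cdot(\mathbf 1_{X_b}-\mathbf 1_{X'_b})$.
- Put $c_j=C_*(L+j)$ for $j=0,1,2$, and $s_*=\log\frac{c_0-c_1}{c_1-c_2}$. Call distinct leaves $a,b$ *near* if $\hat C_{ab}\ge c_0$, and *far* otherwise.
- For each batch define $\Gamma_{aa}=1$, define $\Gamma_{ab}=H_{ab}$ for far pairs, and for near pairs define

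$$\Gamma_{ab}=\frac{c_0-c_1}{1-e^{-s_*}}\exp\!\big(s_*(L-C_*^{-1}(\hat C_{ab}))\big).$$

- For weightings $u,v$, put $\Delta=2\xi\sqrt{(u^{\mathsf T}\Gamma u)(v^{\mathsf T}\Gamma v)}$ and

$$\mathrm{lo}(u,v)=\max\Big\{0,\frac{u^{\mathsf T}\Gamma v-\Delta}{1+\delta'}\Big\},\qquad \mathrm{hi}(u,v)=\frac{u^{\mathsf T}\Gamma v+\Delta}{1-\delta'}.$$

We shall show that, for suitable $L$ and with high probability,

$$\mathrm{lo}(u,v)\le\langle u,v\rangle\le\mathrm{hi}(u,v),\qquad \mathrm{hi}(u,v)-\mathrm{lo}(u,v)\le\delta\langle u,v\rangle+\delta\tau^2\|u\|\|v\|. \tag{3.1}$$

The third phase maintains a partition of the leaves into *blocks* and a family $\mathcal F$ of weightings. Blocks need not be clades, and the subtrees they span may overlap. This does no harm, because every test rests on the inequality (2.2).

**Definition 5.** *A block $U$* reaches *a block $V$ if $\mathcal F$ contains $u$ in $U$ and $v,v'$ in $V$ with*

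$$\mathrm{lo}(u,v)\,\mathrm{lo}(u,v')\ge\tau^2\,\mathrm{hi}(u,u)\,\mathrm{hi}(v,v').$$

*For a nonempty proper subset $X$ of a block $W$, put*

$$r(X)=\max\frac{\mathrm{lo}(u_1,u_3)\,\mathrm{lo}(u_2,u_4)}{\mathrm{hi}(u_1,u_2)\,\mathrm{hi}(u_3,u_4)},$$

*where $u_1,u_2\in\mathcal F$ are in $X$ and $u_3,u_4\in\mathcal F$ are in $W\setminus X$. Repetitions are allowed in both definitions.*

**Procedure GROW**

Start with singleton blocks, and let $\mathcal F$ consist of the $n$ unit vectors. Perform one round for each batch, using that batch's lo and hi and the family $\mathcal F$ as it stood at the start of the round.

1. Link two blocks if each reaches the other. The new blocks are the unions of the connected components.
2. Build a tree on each new block $W$. Start with singleton groups. While at least four groups remain, join two groups $A,B$ with $r(A\cup B)\le1$ as siblings. Then connect the remaining groups.
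3. Give each edge of this tree the length $\hat\ell=-\frac12\log\max\{r(X),1/n\}$, where $X$ is one of its sides.
4. For each side $X$ of each edge, add a weighting $u$ to $\mathcal F$. Let $y$ be the endpoint of the edge on that side, and let $|a|$ be the number of edges from $y$ to $a$. Put $u_a=2^{-|a|}e^{\hat\ell(y,a)}$ if $a\in X$ and $|a|\le\lceil\log_22n\rceil$, and $u_a=0$ otherwise.

If one block remains at the end, return its tree.

The suitable range of $L$ depends on the unknown process. On a geometric grid, however, only boundedly many scales lie outside that range, so a vote can replace the missing knowledge.

**Procedure SCW**

- Run CALIBRATE, and put $J=\lfloor\log_2(\log k/\log\log n)\rfloor$.
- For $j=1,\dots,J$, run LINEARIZE($2^{-j}\log k$) and GROW. Abandon a run if one of its steps cannot be carried out.
- Return the topology produced most often.

**Theorem 3.1.** *For every informative process and all $0<f\le g$, there are constants $K_0$ and $n_0$ with the following property. Let $T$ be a binary tree with $n\ge n_0$ leaves and edge lengths in $[f,g]$, and suppose that*

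$$k\ge n^{\gamma}(\log n)^{K_0},\qquad \gamma=\max\Big\{0,\ \frac{4\lambda g}{\log2}-2\Big\}.$$

*Then SCW returns the topology of $T$ with probability at least $1-1/n$. Its running time is bounded by a polynomial in $n$ and $k$ that does not depend on the process, $f$ or $g$.*

Time is counted in real operations, including evaluations of exponentials, logarithms and $C_*^{-1}$. The proof is in Section 6.

## 4 Applications and Limits

**4.1 Models Covered:** A finite mixture of reversible processes with common edge lengths is a process with block-diagonal $Q$. So Theorem 3.1 covers invariable sites, discrete gamma rates with any number of categories, and finite profile mixtures. It also covers the covarion model [20], every other reversible Markov-modulated model, and any of these observed through a common error channel. The same method handles all of them, with no model selection.

Only the slowest visible rate enters the exponent. For example, consider a finite mixture of Jukes–Cantor classes whose smallest positive substitution rate is $\rho$. Then $\lambda=4\rho/3$, and polylogarithmic length suffices on large trees whenever $\rho g\le\frac38\log2$, however fast the other classes are.

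**4.2 The Exponent:** The two-state symmetric process has $C(t)=(1+e^{-\lambda t})/2$.

**Theorem 4.1.** *Consider the two-state symmetric process with $\lambda g>\log\sqrt2$. For each $n=2^h\ge4$ there are two different trees with $n$ leaves, all of whose edges have length $g$, such that the total variation distance between their distributions on $k$ sites is $O(\sqrt{k/n^{\gamma}})$.*

Polynomial lower bounds in this regime go back to Mossel [11]. Theorem 4.1 shows that Theorem 3.1 is optimal up to a polylogarithmic factor, in the worst case over processes with a given $\lambda$. Particular processes may allow shorter sequences [13].

**4.3 The Hypotheses:** Some restriction to large trees is needed, because on a fixed leaf set unknown rate variation can make different trees indistinguishable [19]. The two structural hypotheses are needed as well.

**Theorem 4.2.** *In each of the following settings there are $0<f\le g$ and arbitrarily large pairs of different trees, with edge lengths in $[f,g]$, that have identical site distributions.*

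*(a) Both trees carry the same stationary, non-reversible four-state chain, observed through two letters.*

*(b) The trees carry two fixed stationary reversible Markov processes, one on $\mathbb R^2$ and one on $\mathbb R$, each observed through a sign.*

## 5 Conclusions

For finite reversible processes on large trees, knowledge of the substitution process is not needed for fast convergence. It does not even affect the worst-case exponent of the sequence length.

The result is asymptotic. Our proof gives no useful bounds on $n_0$ or $K_0$, and the search in CALIBRATE is not meant for practical use. The theorem does not cover continuous mixtures, or the General Markov model with unrelated matrices on different edges.

Three questions seem natural. Can the power of $\log n$ be made independent of the process? Can a method that is ignorant of the process exploit the cases where ancestral states are recoverable beyond the Kesten–Stigum bound? Does penalized maximum likelihood over all finite reversible processes converge as quickly as SCW?

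## 6 Proofs

In Sections 6.2–6.5 we fix the process, $f$ and $g$. The symbols $K$ and $c$ denote positive constants that depend only on these and may change from line to line. We assume throughout those sections that $n$ is large and that $\log^{16}n\le k\le n^{\log n}$.

### 6.1 The distance correction is rigid.

We use a standard fact: a nonzero real combination of $r$ distinct real exponentials has at most $r-1$ real zeros.

**Lemma 6.1.** *For every $m$ there is $N(m)\ge4$ with the following property. Suppose that two informative processes with at most $m$ states, on two trees with the same set of at least $N(m)$ leaves, have the same site distribution. Mark the second model with tildes. Then there are $\alpha>0$ and $\beta$ such that $C(t)=\tilde C(\alpha t+\beta)$ for all real $t$, and $\tilde d(a,b)=\alpha d(a,b)+\beta$ for all $a\ne b$.*

*Proof.* Any two binary trees on the same $N$ leaves have a common restriction with $\Omega(\sqrt{\log N})$ leaves [9, Theorem 14], and a large binary tree contains a long path. So we may assume that there are leaves $1,\dots,M$, with $M$ as large as we wish in terms of $m$, that hang in this order from a path in each tree.

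In the first tree, let leaf $j$ hang at position $t_j$, with $t_1<\dots<t_M$, by a path of length $p_j$. Let $Z_j$ be the state at position $t_j$. Use tildes for the second tree.

*Step 1: states along the path can be partly observed.* Define $Y_j:\Omega\sqcup\tilde\Omega\to\mathbb R^{\mathcal A}$ to have coordinates $e^{p_jQ}E_x$ on $\Omega$ and $e^{\tilde p_j\tilde Q}\tilde E_x$ on $\tilde\Omega$. Let $D_{j,x}$ be the diagonal matrix formed by the $x$-coordinate of $Y_j$. Let $P_1=I$, and for $j>1$ let

$$P_j=e^{(t_j-t_{j-1})Q}\oplus e^{(\tilde t_j-\tilde t_{j-1})\tilde Q}.$$

Let $U_0$ be spanned by the row vector $\omega=(\pi,-\tilde\pi)$, and put $U_j=\sum_xU_{j-1}P_jD_{j,x}$. The entries of $\omega P_1D_{1,x_1}\cdots P_jD_{j,x_j}$ add up to the difference between the two probabilities of the pattern $x_1,\dots,x_j$. Hence the entries of every vector in $U_j$ add up to zero.

Since $\sum_xD_{j,x}=I$, we have $U_{j-1}P_j\subseteq U_j$. Each $P_j$ is invertible and $\dim U_j\le2m$, so equality holds for all but at most $2m$ indices. Call these indices *stable*.

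For stable $j$, the space $U_j$ is invariant under every $D_{j,x}$. It is therefore invariant under every polynomial in these matrices, and in particular under the coordinate projection onto any level set of $Y_j$. Let $I_j$ be such a projection for some of the stable $j$, and the identity for all other $j$. By induction, $\omega P_1I_1\cdots P_MI_M\in U_M$. Summing entries shows that the level sets visited at the stable indices have the same joint distribution in both models.

The set $\Omega\sqcup\tilde\Omega$ has boundedly many partitions. So we can keep $m^2+4m$ stable indices at which the $Y_j$ all have the same level sets, and discard the other indices. Call the first $m$ of them *left*, the last $m$ *right*, and the rest *middle*.

*Step 2: the two time scales are affinely related.* Each function $e^{p_jQ}E_x$ is a combination of indicators of level sets, and one of these functions is not annihilated by $Q$. So some level set $B\sqcup\tilde B$ has $Q1_B\ne0$. Put $R(t)=(1_B,e^{tQ}1_B)_\pi$, and define $\tilde R$ likewise. By Step 1,

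$$R(t_j-t_i)=\tilde R(\tilde t_j-\tilde t_i)\qquad(i<j).$$

The function $R$ is strictly decreasing, so $\tilde R$ is not constant. Let $e^{-\kappa t}$, with $\kappa>0$, be one of the at most $m$ exponentials that occur in $\tilde R$. The matrix of values of these exponentials at any $m$ distinct points has full row rank. Hence there are coefficients $a_i,b_i$ such that, for all $t$,

$$\sum_{i\text{ left}}a_i\tilde R(t-\tilde t_i)=e^{-\kappa t},\qquad \sum_{i\text{ right}}b_i\tilde R(\tilde t_i-t)=e^{\kappa t}.$$

Put $\phi(t)=\sum_{i\text{ left}}a_iR(t-t_i)$ and $\psi(t)=\sum_{i\text{ right}}b_iR(t_i-t)$. For middle $j$ we have $\phi(t_j)=e^{-\kappa\tilde t_j}$ and $\psi(t_j)=e^{\kappa\tilde t_j}$.

Thus $\phi\psi-1$, a combination of at most $m^2$ exponentials, vanishes at all $m^2+2m$ middle positions. So $\phi\psi\equiv1$. Comparing the largest and smallest exponents shows that $\phi$ is a multiple of a single exponential. Therefore $\tilde t_j=\alpha t_j+\text{const}$ for middle $j$. Both sequences increase, so $\alpha>0$.

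*Step 3: the agreement functions.* Let $i$ be the first middle index and $j$ a later one. The function $Y_i$ is constant on the common level sets. So, by Step 1, the expectation of $Y_i(Z_i)\cdot Y_i(Z_j)$ is the same in both models. This says that

$$C(2p_i+t)=\tilde C(2\tilde p_i+\alpha t)$$

at $t=t_j-t_i$. There are at least $2m$ such points and at most $2m$ exponentials, so the identity holds for all $t$. Take $\beta=2\tilde p_i-2\alpha p_i$. Finally, $C(d(a,b))=\tilde C(\tilde d(a,b))$ and $\tilde C$ is strictly decreasing, which gives the claim about distances. ∎

By the four-point condition, the two trees in the lemma have the same topology, and their internal edge lengths differ by the factor $\alpha$.

### 6.2 Calibration.

We use the following form of the Łojasiewicz inequality [2, Theorem 6.4]. Let $F$ and $G$ be real-analytic near a compact semialgebraic set $\mathcal X$, and suppose that $G$ vanishes at every zero of $F$ in $\mathcal X$. Then $|G|\le K|F|^{c}$ on $\mathcal X$ for some $K,c>0$.

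**Lemma 6.2.** *There is a constant $\theta\in(0,1/4]$ such that, with probability at least $1-n^{-2}$, the following hold. All pairs satisfy $|\hat C_{ab}-C(d(a,b))|\le k^{-1/4}$. Moreover, for some $\alpha\in[1/K,K]$ and $|\beta|\le K$,*

$$|C(t)-C_*(\alpha t+\beta)|\le Ke^{K|t|}k^{-\theta}\qquad\text{for all }t\in\mathbb R. \tag{6.1}$$

*Proof.* Consider all $\hat C_{ab}$ and all pattern frequencies on sets of at most $\Lambda$ leaves. By Hoeffding's inequality, they are all within $k^{-1/4}$ of their means, except with probability at most

$$2\big(n^2+\Lambda(n|\mathcal A|)^\Lambda\big)e^{-\sqrt k}\le n^{-2}.$$

Assume that this event holds.

*The sets $W_s$ have small diameter.* Root $T$. A minimal clade with at least $s$ leaves has fewer than $2s$ leaves, and hence diameter at most $2sg$. So the leaves chosen for $W_s$ satisfy

$$C(d(a,b))\ge C(2sg)-2k^{-1/4}>C(3sg),$$

since $C(2sg)-C(3sg)\ge ce^{-2\lambda g\Lambda}\ge(\log k)^{-K}$. The edges of $T|W_s$ therefore have lengths in $[f,6sg]$.

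*Some candidate of bounded level passes.* Choose $i_0\ge\max\{1/f,\,6g+1\}$ so large that the true process has level $i_0$, with the lower bounds in Definition 4 strict. Round its parameters to multiples of $1/q_{i_0}$, preserving the sums that must equal $1$. This gives a candidate of level $i_0$. Round the edge lengths of $T|W_s$ up to multiples of $1/q_s$.

For rate matrices $A$ and $B$, Duhamel's formula gives $\|e^A-e^B\|_\infty\le\|A-B\|_\infty$. Coupling edge by edge, we see that the rounding changes each pattern probability by at most $Ks^2/q$, where $q=q_{\max(i_0,s)}$. Now $q\ge q_\Lambda$, which exceeds every fixed power of $\Lambda$, and $q\le2k^{1/32}$. So $Ks^2/q+k^{-1/4}\le q^{-1/2}$, and the candidate passes.

The candidate that is returned thus has level at most $i_0$, and hence also satisfies the inequalities of level $i_0$.

*The returned candidate is accurate.* Put $s=N(i_0)$, which is at most $\Lambda$ for large $n$. Let $\mathcal X$ be the set of triples consisting of a process of level $i_0$ and two trees on $s$ labelled leaves with edge lengths in $[1/i_0,i_0s]$. It is a finite union of compact semialgebraic sets, and we treat each piece separately.

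Put the true process on the first tree and the variable process, marked with tildes, on the second. Let $F$ be the squared Euclidean distance between the two pattern distributions. Let $\alpha$ be the total internal length of the second tree divided by that of the first, and let $\beta=\tilde d(1,2)-\alpha d(1,2)$. Put

$$\Phi(t)=C(t)-\tilde C(\alpha t+\beta),\qquad G=\sum_{j<2i_0}\Phi^{(j)}(0)^2.$$

The functions $F$, $G$, $\alpha$ and $\beta$ are analytic near $\mathcal X$, and $\alpha$, $1/\alpha$ and $\beta$ are bounded on $\mathcal X$. Where $F=0$, our $\alpha$ and $\beta$ equal those of Lemma 6.1, so $G=0$. Hence $G\le KF^c$ on $\mathcal X$.

The function $\Phi$ solves a monic linear differential equation with constant coefficients, of order at most $2i_0$. Its characteristic roots are the eigenvalues of $Q$ and of $\alpha\tilde Q$, which are bounded. Therefore $|\Phi(t)|\le Ke^{K|t|}\sqrt G$.

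Apply this to the returned candidate, the tree $T|W_s$, and the tree on which the candidate passed. Their pattern probabilities differ by at most $k^{-1/4}+q_{\max(i_0,s)}^{-1/2}\le 2k^{-c}$. So $F\le Kk^{-c}$, and (6.1) follows. ∎

### 6.3 Linearization.

The states of one site all lie in a single communicating class of $Q$. Let $\nu_x$ be the $\pi$-average of $E_x$ over that class. We call $\nu=(\nu_x)$ the *profile* of the site. It takes finitely many values.

As a function of the state, $\nu_x$ is the projection of $E_x$ on $\ker Q$. So $F_x=E_x-\nu_x$ is a combination of eigenfunctions with the rates $\lambda_l$ of (2.1), and

$$\|e^{tQ}F_x\|_\infty\le Ke^{-\lambda t}\quad(t\ge0),\qquad \sum_x(F_x,e^{tQ}F_x)_\pi=C(t)-w_0. \tag{6.2}$$

**Lemma 6.3.** *For every weighting $u$ and letter $x$, the sum $S=\sum_au_a(1\{X_a=x\}-\nu_x)$ satisfies $\Pr[|S|>t\|u\|]\le2e^{-t^2/K}$.*

*Proof.* Root $T$ at an internal vertex. Reveal the states, parents before children, and then the letters. Put $m_y=\sum_{a\text{ below }y}u_ae^{-\ell(a,y)}$.

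The sum $S$ has mean zero. By (6.2), revealing the state at $y$ changes its conditional expectation by at most $Km_y$. Revealing the letter at $a$ changes it by at most $u_a=m_a$. Every edge has $\ell$-length at least $\lambda f$, so

$$\sum_ym_y^2=\sum_{a,b}u_au_b\sum_{y\text{ above }a\text{ and }b}e^{-\ell(a,y)-\ell(b,y)}\le\frac{\|u\|^2}{1-e^{-2\lambda f}}.$$

Azuma's inequality completes the proof. ∎

Define *ideal pairs* by running the pairing rule on an infinite sequence of sites, with equality of profiles in place of closeness of compositions. Ideal pairs are independent and identically distributed. Each member of a pair is distributed as a site, and the two members are independent given their common profile.

**Lemma 6.4.** *With probability at least $1-n^{-2}$, LINEARIZE fills all its batches and its pairs are the ideal pairs.*

*Proof.* At most $2^{j+1}$ leaves lie within $j$ edges of a given leaf. Taking $j=\lfloor\frac12\log_2n\rfloor$ shows that the uniform weighting $u_a=1/n$ has $\|u\|^2\le Kn^{-c}$. By Lemma 6.3 and a union bound over at most $n^{\log n}$ sites, every composition is within $1/(2\log n)$ of its profile, except with probability $o(n^{-2})$.

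Distinct profiles are a constant distance apart. So on this event the two pairing rules agree. The number of sites used by an ideal pair has an exponential tail, and only $O(k/\log^2n)$ pairs are needed. By Chernoff's bound, they fit into the available sites except with probability $e^{-ck}$. ∎

**Lemma 6.5.** *There is a constant $K_1\ge 2$ with the following property. Suppose that the conclusions of Lemma 6.2 hold and that*

$$K_1\log\log n\le L\le(\log k)/K_1. \tag{6.3}$$

*Then, for any fixed weightings $u,v$ and a fresh batch of ideal pairs, (3.1) holds with probability at least $1-n^{-5}$.*

*Proof.* *Near and far pairs.* Put $t_*=(L-\beta)/\alpha$, which is of order $L$. Let $\mathcal I=[-1,\,t_*+2+2/\alpha]$. If $K_1$ is large, then on $\mathcal I$ the error in (6.1) is at most $k^{-\theta/2}$, while $\lambda we^{-\lambda t}\ge k^{-\theta/4}$ and hence $-C'(t)\ge k^{-\theta/4}$.

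In particular, $c_0$ is within $k^{-\theta/2}$ of $C(t_*)$. It follows that far pairs have $d(a,b)\ge t_*-1$, and that near pairs have $d(a,b)\le t_*+1$ and

$$C_*^{-1}(\hat C_{ab})=\alpha d(a,b)+\beta+O(k^{-\theta/4}).$$

By (2.1), $C(t)-w_0=we^{-\lambda t}(1+O(e^{-ct}))$ for $t\ge0$. Also $k^{-\theta/4}\le e^{-cL}$. Thus, with a constant $c$ that does not depend on $K_1$,

$$c_j=w_0+we^{-\lambda t_*}\big(e^{-j\lambda/\alpha}+O(e^{-cL})\big),\qquad j=0,1,2.$$

Consequently

$$s_*=\frac\lambda\alpha+O(e^{-cL}),\qquad \frac{c_0-c_1}{1-e^{-s_*}}=we^{-\lambda t_*}\big(1+O(e^{-cL})\big).$$

Substituting in the definition of $\Gamma$ gives $\Gamma_{ab}=\Sigma_{ab}(1+O(Le^{-cL}))$ for near pairs. For far pairs, (6.2) gives

$$\mathbb EH_{ab}=C(d(a,b))-w_0=\Sigma_{ab}\big(1+O(e^{-cL})\big).$$

If $K_1$ is large, both relative errors are at most $\delta'/2$.

*Noise.* The quantity $u^{\mathsf T}Hv$ is an average of $k_1$ independent terms. Each is a sum over letters of products of two variables that, by Lemma 6.3, are sub-Gaussian on the scales $K\|u\|$ and $K\|v\|$. Such products are sub-exponential, so Bernstein's inequality [21, Lemma 2.7.7 and Theorem 2.8.1] gives

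$$\Pr\big[\,|u^{\mathsf T}(H-\mathbb EH)v|>\xi\|u\|\|v\|\,\big]\le2e^{-k_1\xi^2/K}=2e^{-(\log^2n)/K}.$$

Except with probability $n^{-5}$, this deviation bound holds for $(u,v)$, $(u,u)$, $(v,v)$, and all pairs of unit vectors.

*Combining the estimates.* Write $\Gamma-\Sigma=(H-\mathbb EH)+\Theta$. For far pairs, $\Theta_{ab}=\mathbb EH_{ab}-\Sigma_{ab}$. For near pairs and on the diagonal,

$$|\Theta_{ab}|\le\tfrac12\delta'\Sigma_{ab}+\xi .$$

On these entries $\Sigma_{ab}\ge e^{-KL}\ge k^{-1/12}$ if $K_1$ is large. Since $\xi\le k^{-1/3}$ and $k^{-1/4}\le\delta'/2$, we get $|\Theta_{ab}|\le\delta'\Sigma_{ab}$ for all $a,b$. Weightings are nonnegative, so

$$|u^{\mathsf T}\Gamma v-\langle u,v\rangle|\le\delta'\langle u,v\rangle+\xi\|u\|\|v\|.$$

The same bound holds for $(u,u)$ and $(v,v)$, so $\Delta=(2+o(1))\xi\|u\|\|v\|$. Hence lo and hi enclose $\langle u,v\rangle$, and their difference is at most $5\delta'\langle u,v\rangle+7\xi\|u\|\|v\|$. This gives (3.1). ∎

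### 6.4 Growing the tree.

**Lemma 6.6.** *There is a constant $K_2$ with the following property. Suppose that $\tau^2\le n^{-\gamma/2}/(K_2\log n)$, and that in every round (3.1) holds for all pairs in $\mathcal F$. Then GROW returns $T$.*

*Proof.* Let $\bar g=\lambda g+\frac12\log(1/w)$, an upper bound on the $\ell$-length of an edge. Call $u$ *strong at $y$* if $u(y)\ge\tau\|u\|$. If $u$ is strong at $y$ and $v$ is strong at $y'$, then (3.1) gives

$$\mathrm{hi}(u,v)-\mathrm{lo}(u,v)\le\delta\langle u,v\rangle+\delta\,u(y)v(y'). \tag{6.4}$$

*Step 1: blocks stay covered.* Call a block $U$ *covered* if the following holds for every edge $e$ of $T$ that has leaves of $U$ on both sides. For each side of $e$, the family $\mathcal F$ contains a weighting in $U$ that is supported on that side and is strong at the opposite endpoint of $e$.

Singletons are covered. Suppose that the old blocks are covered. Let $W$ be a new block, let $e$ have leaves of $W$ on both sides, and fix a side. If some old block in $W$ meets both sides, we are done.

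Otherwise, by connectivity, there are linked old blocks $U$ on the given side and $V$ on the other. Let $y$ be the endpoint of $e$ on the side of $V$, and let $u,v,v'$ show that $U$ reaches $V$. The point $y$ separates $u$ from $v$ and from $v'$. By (3.1) and (2.2),

$$\tau^2\|u\|^2\langle v,v'\rangle\le\langle u,v\rangle\langle u,v'\rangle=u(y)^2v(y)v'(y)\le u(y)^2\langle v,v'\rangle.$$

So $u$ is strong at $y$. Thus $W$ is covered by the family as it stood at the start of the round.

*Step 2: the tree on each block is correct.* Let $X$ be a side of an edge $yy'$ of $T|W$, with $y$ on the side of $X$. For $u_1,u_2$ in $X$ and $u_3,u_4$ in $W\setminus X$,

$$\langle u_1,u_3\rangle\langle u_2,u_4\rangle=e^{-2\ell(y,y')}u_1(y)u_2(y)u_3(y')u_4(y')\le e^{-2\ell(y,y')}\langle u_1,u_2\rangle\langle u_3,u_4\rangle. \tag{6.5}$$

Hence $r(X)\le e^{-2\ell(y,y')}<1$.

Assume inductively that each current group is a side of an edge of $T|W$, and contract the groups to leaves. Some two groups are siblings, and they pass the test by (6.5).

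Suppose now that $A$ and $B$ are not siblings. Their neighbours $y$ and $y'$ in the contracted tree are distinct, so $\ell(y,y')\ge\lambda f$. By coverage we can choose the following members of $\mathcal F$, all in $W$:

- $u_1$ in $A$, and $u_3$ in the branch at $y$ that contains neither $A$ nor $B$, both strong at $y$;
- $u_2$ in $B$, and $u_4$ in the branch at $y'$ that contains neither $A$ nor $B$, both strong at $y'$.

By (2.2) and (6.4),

$$\mathrm{lo}(u_1,u_3)\ge(1-2\delta)\,u_1(y)u_3(y),\qquad \mathrm{hi}(u_1,u_2)\le(e^{-\lambda f}+2\delta)\,u_1(y)u_2(y').$$

The corresponding bounds hold for $\mathrm{lo}(u_2,u_4)$ and $\mathrm{hi}(u_3,u_4)$. Therefore

$$r(A\cup B)\ge\Big(\frac{1-2\delta}{e^{-\lambda f}+2\delta}\Big)^2>1.$$

So only siblings are joined, and the procedure finds $T|W$.

*Step 3: true clades acquire good weightings.* Let $yy'$ be an edge of $T|W$ that is a single edge of $T$. Choose $u_1,u_2$ strong at $y$ in the two other branches at $y$. If $y$ is a leaf, take both to be its unit vector. Choose $u_3,u_4$ in the same way at $y'$.

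Then equality holds in (6.5). By (6.4), each of the four inner products is known to within a relative error of $\delta(1+e^{\bar g})$. Hence $|\hat\ell(y,y')-\ell(y,y')|\le K\delta$.

From now on, root $T$ at the midpoint of some edge. Suppose that a clade $A$ lies in $W$, and let $A'$ be one of its two child clades, with root $y$. Then $A'$ is a side of an edge of $T|W$ with endpoint $y$, and all edges of $T|W$ below $y$ are single edges of $T$.

Put $h=\lceil\log_22n\rceil$. Since $hK\delta=o(1)$, the weighting added for $A'$ is within a factor of $2$, entry by entry, of

$$\bar u_a=2^{-|a|}e^{\ell(y,a)}\qquad(a\in A',\ |a|\le h).$$

We have $\sum_{a\in A'}2^{-|a|}=1$, so $\bar u(y)\ge1-n2^{-h}\ge\frac12$. Grouping pairs of leaves by their last common ancestor $y''$, at depth $|y''|$ below $y$, gives

$$\|\bar u\|^2\le\sum_{|y''|\le h}4^{-|y''|}e^{2\ell(y,y'')}\le\frac1w\sum_{j=0}^h\Big(\frac{e^{2\lambda g}}2\Big)^j\le Kn^{\gamma/2}\log n.$$

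So the added weighting $u$ satisfies $u(y)\ge\sigma\|u\|$, where $\sigma^2=n^{-\gamma/2}/(K\log n)\le 1$. Choose $K_2$ so that $\sigma e^{-4\bar g}\ge2\tau$.

*Step 4: progress.* Give each leaf order $0$. Give an internal vertex the larger of its children's orders if these differ, and their common order plus one if they agree. The root has order at most $\log_2n$. We claim that after $j$ rounds, every clade of order at most $j$ lies in one block. This is clear for $j=0$.

A clade of order $j+1$ consists of a path from which clades of order at most $j$ hang. The roots of consecutive hanging clades $A$ and $B$ are at $\ell$-distance at most $3\bar g$. By induction, $A$ and $B$ lie in blocks $U$ and $V$ after $j$ rounds. If $U\ne V$, we show that $U$ reaches $V$ in the next round. The reverse follows by symmetry.

Let $u$ be the weighting from Step 3 for a child clade of $A$, or the unit vector if $A$ is a leaf. Let $v,v'$ be the weightings for the two child clades of $B$, or both the unit vector if $B$ is a leaf. Let $y$ be the root of $B$. Rescale $u,v,v'$ to have norm $1$, which does not affect (3.1) or the test.

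Each of $u(y),v(y),v'(y)$ is at least $\sigma e^{-4\bar g}\ge2\tau$, and $y$ separates any two of the three weightings. By (6.4) and (3.1),

$$\mathrm{lo}(u,v)\,\mathrm{lo}(u,v')\ge4\tau^2(1-2\delta)^2v(y)v'(y),\qquad \mathrm{hi}(u,u)\,\mathrm{hi}(v,v')\le(1+2\delta)^2v(y)v'(y).$$

So $U$ reaches $V$, which proves the claim. After $\lfloor\log_2n\rfloor$ rounds there is one block, and by Step 2 its tree is $T$. ∎

### 6.5 Proof of Theorem 3.1.

Take $K_0\ge16$. For large $n$ we have $n^{\log n}\ge2n^\gamma(\log n)^{K_0}$, so the hypothesis on $k$ survives the initial truncation. Moreover,

$$\tau^2=\frac{7\log^3n}{\sqrt{k_1}}\le Kn^{-\gamma/2}(\log n)^{-7/2},$$

so $\tau$ satisfies the condition of Lemma 6.6.

Condition on a first half of the data for which Lemma 6.2 holds, and run the later phases on ideal pairs. Fix a scale that satisfies (6.3). At the start of each round, $\mathcal F$ has $O(n\log n)$ members and depends only on the first half and on earlier batches. So Lemma 6.5 applies to every pair in $\mathcal F$.

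A union bound over pairs, rounds and scales, together with Lemma 6.6, shows that every scale satisfying (6.3) yields $T$, except with probability $n^{-2}$. Adding the failure probabilities of Lemmas 6.2 and 6.4 gives at most $3n^{-2}\le1/n$.

The scale $2^{-j}\log k$ satisfies (6.3) whenever $\log_2K_1\le j\le J-\log_2K_1$. So at most $2\lceil\log_2K_1\rceil$ of the $J$ scales fail to satisfy it. Since $J\ge\log_2K_0-1$, and $K_1$ does not depend on $K_0$, we can choose $K_0$ so that these scales are a strict minority. The vote then returns $T$.

It remains to bound the time. A candidate of level $i\le\Lambda$ has at most $|\mathcal A|i^2$ parameters, so there are at most $k^{1+o(1)}$ candidates. There are also at most $k^{1+o(1)}$ trees to try on each $W_s$, and $k^{o(1)}$ patterns to check on each. The other two phases use polynomially many tuples of at most four members of $\mathcal F$, for $O(\log\log n)$ scales. None of these bounds involves the process, $f$ or $g$. ∎

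### 6.6 The lower bounds.

*Proof of Theorem 4.1.* Identify the states with $\pm1$. Take four complete binary clades of height $h-2$, and join them in two of the three possible ways. Let $M_i$ be the conditional expectation of the root state of clade $i$ given its leaves.

We first recall the bound $\mathbb EM_i^2\le(2e^{-2\lambda g})^{h-2}=O(n^{-\gamma/2})$ of [8]. Let $s$ and $t$ be the corresponding expectations for two child clades, each multiplied by $e^{-\lambda g}$. Relative to the product of the children's laws, the joint law has density $1+st$, and the parent's conditional expectation is $(s+t)/(1+st)$. Under the product law, $s$ and $t$ are independent and symmetric. Averaging $(s+t)^2/(1+st)$ over the sign of $t$ gives

$$\frac{s^2+t^2-2s^2t^2}{1-s^2t^2}\le s^2+t^2,$$

and the bound follows by induction.

Relative to the product of the four clade laws, each of our two trees has density $\mathbb E_\zeta\prod_i(1+\zeta_iM_i)$, where $\zeta$ has the joint law of the four root states. That law dominates a constant multiple of the uniform law, so the density is bounded below by a constant. By sign symmetry, the density is $1$ plus a bounded combination of the products $M_iM_j$ and $M_1M_2M_3M_4$.

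The $M_i$ are independent under the product law. So the $\chi^2$-divergence between the two site distributions is $O((\mathbb EM_1^2)^2)=O(n^{-\gamma})$. This also bounds their relative entropy, and Pinsker's inequality for $k$ sites completes the proof. ∎

*Proof of Theorem 4.2(a).* In this part $\pi$ denotes the circle constant. On $\mathbb Z_4$, let the chain jump from $z$ to $z+1$ at rate $1$, starting from the uniform distribution. Show the letter $F(z)=+1$ for $z\in\{0,1\}$, and $F(z)=-1$ otherwise.

The function $z\mapsto i^z$ has eigenvalue $i-1$. At multiples of time $2\pi$, all Fourier coefficients of the transition kernel are therefore real, and the kernel is invariant under the reflection $z\mapsto1-z$. The function $F$ is even under this reflection, whereas $e^{(\pi/2)Q}F(z)=e^{-\pi/2}F(z+1)$ is odd.

Take a rooted tree with $n-1$ leaves and all edges of length $4\pi$. Attach a new leaf $a$ to the midpoint of any edge, by an edge of length $\pi/2$. Reflecting all states other than that of $a$ preserves their law and the other letters, but negates the conditional mean of $X_a$. So $X_a$ is a fair sign, independent of the other letters. The site distribution does not depend on which edge was chosen. ∎

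*Proof of Theorem 4.2(b).* The first process is a pair of independent standard Ornstein–Uhlenbeck processes with rates $1$ and $2$, observed through the sign of their sum. The second is a single such process with rate $1$, observed through its sign. The underlying leaf variables are Gaussian, with correlations $(e^{-d}+e^{-2d})/2$ and $e^{-\tilde d}$ respectively. The site distributions thus agree if

$$\tilde d=d+\chi(d),\qquad \chi(d)=\log\frac2{1+e^{-d}}.$$

The function $\chi$ increases from $0$ to $\log2$.

Let $O$ be a complete binary clade of height $h$ with unit edges. Form the tree $aO|bc$ with internal edge $\varepsilon$. Give $a,b,c$ pendant edges of lengths $1,2,3$, and give $O$ a stem of length $1$. For a leaf $o\in O$, the three four-point sums of $\tilde d$, less $h+7$, are

$$\begin{aligned} ao|bc&:\ \chi(5)+\chi(h+2),\\ ac|bo&:\ 2\varepsilon+\chi(4+\varepsilon)+\chi(h+3+\varepsilon),\\ ab|co&:\ 2\varepsilon+\chi(3+\varepsilon)+\chi(h+4+\varepsilon). \end{aligned}$$

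For large $h$, choose $\varepsilon$ to make the first two sums equal. As $h\to\infty$, this value tends to the unique root $\varepsilon_*\in(0,1)$ of $2\varepsilon+\chi(4+\varepsilon)=\chi(5)$. The third sum is then smaller than the other two, by an amount tending to $\chi(4+\varepsilon_*)-\chi(3+\varepsilon_*)>0$.

Inside $O$, the metric $\tilde d$ is an ultrametric with the same topology and with edges in $[1,2]$. So $\tilde d$ is realized on the different tree $ab|cO$, whose central edge has a positive limit. By the three-point formula, the pendant edges of $a,b,c$ and the stem of $O$ are within $\log2$ of $1+\varepsilon$, $2$, $3+\varepsilon$ and $1$ respectively. All edges of both trees therefore lie in a fixed interval $[f,g]$ with $f>0$. ∎

## References

[1] Allman, E.S., and Rhodes, J.A., "The identifiability of tree topology for phylogenetic models, including covarion and mixture models," *J. Comput. Biol.* **13** (2006), 1101–1113.

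[2] Bierstone, E., and Milman, P.D., "Semianalytic and subanalytic sets," *Publ. Math. IHÉS* **67** (1988), 5–42.

[3] Blackwell, D., and Koopmans, L., "On the identifiability problem for functions of finite Markov chains," *Ann. Math. Statist.* **28** (1957), 1011–1015.

[4] Daskalakis, C., Mossel, E., and Roch, S., "Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture," *Probab. Theory Related Fields* **149** (2011), 149–189.

[5] Dinh, V., Ho, L.S.T., Suchard, M.A., and Matsen, F.A., "Consistency and convergence rate of phylogenetic inference via regularization," *Ann. Statist.* **46** (2018), 1481–1512.

[6] Erdős, P.L., Steel, M., Székely, L., and Warnow, T., "A few logs suffice to build (almost) all trees (I)," *Random Structures and Algorithms* **14** (1999), 153–184.

[7] Erdős, P.L., Steel, M., Székely, L., and Warnow, T., "A few logs suffice to build (almost) all trees: Part II," *Theor. Comput. Sci.* **221** (1999), 77–118.

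[8] Evans, W., Kenyon, C., Peres, Y., and Schulman, L.J., "Broadcasting on trees and the Ising model," *Ann. Appl. Probab.* **10** (2000), 410–433.

[9] Martin, D.M., and Thatte, B.D., "The maximum agreement subtree problem," *Discrete Appl. Math.* **161** (2013), 1805–1817; arXiv:1201.5168.

[10] Mihaescu, R., Hill, C., and Rao, S., "Fast phylogeny reconstruction through learning of ancestral sequences," *Algorithmica* **66** (2013), 419–449.

[11] Mossel, E., "Phase transitions in phylogeny," *Trans. Amer. Math. Soc.* **356** (2004), 2379–2404.

[12] Mossel, E., and Roch, S., "Identifiability and inference of non-parametric rates-across-sites models on large-scale phylogenies," *J. Math. Biol.* **67** (2013), 767–797.

[13] Mossel, E., Roch, S., and Sly, A., "On the inference of large phylogenies with long branches: How long is too long?" *Bull. Math. Biol.* **73** (2011), 1627–1644.

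[14] Mossel, E., Roch, S., and Sly, A., "Robust estimation of latent tree graphical models: Inferring hidden states with inexact parameters," *IEEE Trans. Inform. Theory* **59** (2013), 4357–4373.

[15] Peres, Y., and Roch, S., "Reconstruction on trees: Exponential moment bounds for linear estimators," *Electron. Commun. Probab.* **16** (2011), 251–261.

[16] Rhodes, J.A., and Sullivant, S., "Identifiability of large phylogenetic mixture models," *Bull. Math. Biol.* **74** (2012), 212–231.

[17] Roch, S., "Toward extracting all phylogenetic information from matrices of evolutionary distances," *Science* **327** (2010), 1376–1379.

[18] Roch, S., and Sly, A., "Phase transition in the sample complexity of likelihood-based phylogeny inference," *Probab. Theory Related Fields* **169** (2017), 3–62.

[19] Steel, M.A., Székely, L.A., and Hendy, M.D., "Reconstructing trees when sequence sites evolve at variable rates," *J. Comput. Biol.* **1** (1994), 153–163.

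[20] Tuffley, C., and Steel, M., "Modeling the covarion hypothesis of nucleotide substitution," *Math. Biosci.* **147** (1998), 63–91.

[21] Vershynin, R., *High-Dimensional Probability.* Cambridge University Press, 2018.

[22] Warnow, T., Moret, B.M.E., and St. John, K., "Absolute convergence: True trees from short sequences," *Proc. 12th ACM-SIAM Symp. on Discrete Algorithms* (2001), 186–195.
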